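# A Spectral Algorithm for Oblivious Routing in Every ℓ_p Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear oblivious routing is a fixed linear map from demands to flows. It is ρ-competitive in ℓ_p if, for every collection of demands, the ℓ_p norm of its edge loads is at most ρ times the optimum. Every undirected graph has an O(log n)-competitive routing for each p, but for general p the known constructions take large polynomial time.

We give a randomized construction with nearly-linear work and polylogarithmic depth, in the real-arithmetic model, for undirected graphs with polynomially bounded edge weights. One run produces an O(log n)-competitive routing for each p ∈ [1, ∞], with a constant independent of p. Among linear routings, this ratio is optimal in the worst case for every p. The routings are stored implicitly, and building or evaluating them takes polylogarithmically many Laplacian solves.

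The algorithm is an improvement procedure. It starts from the electrical routing at p = 2, changes p slightly, and uses new electrical flows to repair the loss.

## 1 Introduction

**Electrical flows and cut improvement.** Mahoney, Orecchia and Vishnoi [MOV09] improve a given cut by injecting current on one side, extracting it on the other, and sweeping the voltages. The flow-based algorithm of Andersen and Lang [AL08] routes the same demand. The two differ in the norm they minimize, ℓ₂ or ℓ_∞. The authors of [MOV09] pointed out this analogy and suggested using their spectral primitive as a black box, in the way flow computations are used.

The electrical solution is linear in the demand, so one operator serves every input cut. That operator can also be built and applied in nearly-linear time. We ask whether these two properties can be kept in other norms.

**Oblivious routing.** A linear operator that routes all demands nearly optimally is a linear oblivious routing. The ℓ₁ norm of its edge loads measures transportation cost, and the ℓ_∞ norm measures congestion. The p-th power of the ℓ_p norm is the total delay when latencies are monomials of degree p − 1.

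Electrical routing with the natural resistances is not enough. Join two vertices by one edge and by k paths of length k. Half of a unit current uses the edge, whereas spreading it over the paths has ℓ_p cost $k^{2/p-1}$. The loss is polynomial for every fixed p > 2.

**Previous Work.** Räcke [Räc08] obtained ratio O(log n) for congestion. Englert and Räcke [ER09] showed that this ratio is attainable for every p, and Bhaskara and Vijayaraghavan [BV11] attained it in polynomial time. These routings are mixtures of trees. Goranci et al. [GHRSS24] used O(√m) electrical networks and $\tilde O(m^{3/2})$ time for p ∈ {1, ∞}. Recently, Goranci, Henzinger, Räcke and Sricharan [GHRS26] proved that a single network of ratio O(log n) exists for each p. We know of no nearly-linear-time method for finding it.

**This paper.** We attain ratio O(log n) in nearly-linear time. The contribution is the range 1 ≤ p < ∞ with p ≠ 2. Our bounds are uniform in p, so we state them for the whole interval [1, ∞]. The only graph primitives we use are a Laplacian solver and an arbitrary spanning tree.

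### 1.1 Our Results

**Preliminaries.** Let G = (V, E) be a connected simple undirected graph with n ≥ 3 vertices, m edges, and weights $w_e\in[1,U]$, where $U\le n^{O(1)}$. Orient the edges arbitrarily and let $B\in\mathbb R^{E\times V}$ be the incidence matrix. We count operations on real numbers, including powers and random sampling, at unit cost. "With high probability" means with probability at least $1-n^{-c}$, for any fixed c. The notation $\tilde O$ hides powers of log n.

A *demand* is a vector $b\in\mathbb R^V$ whose entries sum to zero. A flow $f\in\mathbb R^E$ *routes* b if $B^\top f=b$. Flows $f_1,\dots,f_k$ place load $w_e\sum_i|f_i(e)|$ on edge e, so different commodities do not cancel. Their *ℓ_p cost* is the ℓ_p norm of the load vector. Let $\mathrm{OPT}_p(b_1,\dots,b_k)$ be the least cost of flows routing $b_1,\dots,b_k$.

A *linear routing* is a matrix R such that Rb routes b for every demand b. It is *ρ-competitive in ℓ_p* if the flows $Rb_1,\dots,Rb_k$ cost at most $\rho\cdot\mathrm{OPT}_p(b_1,\dots,b_k)$, for all k and all demands.

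**Main Theorem.**

**Theorem 1.1.** *There is a randomized algorithm with $\tilde O(m)$ work and $\log^{O(1)}n$ depth that outputs implicit representations of O(log n) linear routings. With high probability, for every p ∈ [1, ∞], one of them, determined by p, is $172(1+\ln n)$-competitive in ℓ_p.*

*Multiplying a vector by any of these routings, or by its transpose, takes $\tilde O(m)$ work and $\log^{O(1)}n$ depth. The construction uses $O(\log^{24}n)$ Laplacian solves, and a multiplication uses $O(\log^{11}n)$.*

We have not optimized the exponents. Because the routings are linear, many commodities can be handled together.

**Corollary 1.2.** *Given p ∈ [1, ∞] and k ≤ n² source–sink pairs with amounts, $\mathrm{OPT}_p$ can be approximated within O(log n), with high probability, using $\tilde O(m+k)$ work and $\log^{O(1)}n$ depth.*

A standard girth argument shows that the ratio has the right order.

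**Proposition 1.3.** *There are arbitrarily large unweighted graphs on which every linear routing has ratio Ω(log n) in ℓ_p, for every p ∈ [1, ∞].*

### 1.2 Overview and Techniques

**Routings as projections.** Throughout, 1/p + 1/q = 1. For a matrix K, let |K| be its entrywise absolute value, and put

$$\rho_p(K):=\big\|\,|K|\,\big\|_{p\to p}.$$

For a subspace $\mathcal Z\subseteq\mathbb R^E$, the projections with kernel $\mathcal Z$ form the set

$$\mathcal P(\mathcal Z):=\{K:\ K\text{ vanishes on }\mathcal Z,\ \ \operatorname{range}(I-K)\subseteq\mathcal Z\}.$$

Let W = diag(w), and let $Z=\ker(B^\top W^{-1})$ be the space of circulations scaled by the weights. Each $K\in\mathcal P(Z)$ defines a routing of ratio at most $\rho_p(K)$ (Fact 3.2). We work with p ≥ 2 and let $\mathcal Z$ be either Z or $Z^\perp$. Transposition will then cover p ≤ 2.

**A certificate that can be averaged.** Say that $\gamma\in\mathbb R^E_{\ge0}$ *certifies* K if

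$$x^\top|K|\,y\ \le\ \sum_e\gamma_e\left(\frac{x_e^q}{q}+\frac{y_e^p}{p}\right)\qquad\text{for all }x,y\ge0.\tag{1}$$

Taking $\|x\|_q=\|y\|_p=1$ shows that $\rho_p(K)\le\|\gamma\|_\infty$. An average of certificates certifies the average of the matrices.

This reduces the operator norm to m linear constraints, which multiplicative weights can handle. Given a distribution ν on the edges, we need a projection whose certificate has ν-average O(log n). The number of rounds is governed by the largest entry of the certificate, so that entry must be polylogarithmic.

**One round.** Suppose we already have a projection $K_0$ of moderate norm. We choose resistances using both ν and $K_0$, and compute the electrical flow. We discard its value on edges that could be heavily overloaded, and let $K_0$ route what is missing.

This bounds the row sums of the new projection, suitably scaled, but not its column sums. Truncating the columns too would require two calls to $K_0$, and the cost would double at each of logarithmically many stages. We avoid this by showing that the row bound and an ℓ₂ bound together give a bounded certificate for every p ≥ 2.

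Put $\alpha:=2+2\ln n$. Then α ≥ 4 and ln m ≤ α.

**Lemma 1.4.** *Let $2\le p<\infty$ and $1\le\kappa\le n^{O(1)}$. There is an integer $\Gamma=O(\kappa^4\log^6n)$, depending only on κ, m and n, with the following property. Given $K_0\in\mathcal P(\mathcal Z)$ with $\rho_p(K_0)\le\kappa$, and a probability vector ν on E, the procedure* ROUND *returns, with high probability, a matrix M and a vector γ such that:*

1. *M vanishes on $\mathcal Z$, and a product with M or $M^\top$ costs one Laplacian solve and O(m) further work;*
2. *γ certifies $K_0+(I-K_0)M$;*
3. *$\|\gamma\|_\infty\le\Gamma$ and $\nu^\top\gamma\le40\alpha$.*

ROUND *uses $O(\log^2n)$ solves, $O(\log^2 n)$ products with $K_0$ or $K_0^\top$, and $\tilde O(m)$ further work of polylogarithmic depth.*

**The algorithm.** The improvement procedure averages Γ rounds.

> 1. **Input:** p, κ, and $K_0\in\mathcal P(\mathcal Z)$ with $\rho_p(K_0)\le\kappa$.
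> 2. Set $\omega_1(e)=1$ for every edge e.
> 3. For t = 1, …, Γ:
>    - obtain $(M_t,\gamma_t)$ from ROUND with $\nu=\omega_t/\|\omega_t\|_1$;
>    - set $\omega_{t+1}(e)=\omega_t(e)\,(1+\gamma_t(e)/\Gamma)$.
> 4. **Output:** $K_1=\bar M+K_0(I-\bar M)$, where $\bar M=\frac1\Gamma\sum_tM_t$.

*Figure 1: Algorithm IMPROVE.*

**Lemma 1.5.** *Under the hypotheses of Lemma 1.4,* IMPROVE *returns, with high probability, $K_1\in\mathcal P(\mathcal Z)$ with $\rho_p(K_1)\le60\alpha$.*

The guarantee does not depend on κ, and a product with $K_1$ uses $K_0$ only once. We can therefore iterate, starting from an electrical routing.

**Lemma 1.6.** *With high probability, in $\tilde O(m)$ work and polylogarithmic depth, we can construct $K^{(0)}\in\mathcal P(\mathcal Z)$ with $\rho_2(K^{(0)})\le\alpha$. A product with it or its transpose costs one solve and O(m) further work.*

**Proof of Main Theorem.** Let $J=\lceil\log_2m\rceil$, and define $p_j$ by

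$$\frac1{p_j}=\frac12-\frac{j}{2J},\qquad 0\le j<J.$$

Comparing norms on $\mathbb R^m$ gives $\rho_{p'}(K)\le m^{|1/p-1/p'|}\rho_p(K)$. Hence changing 1/p by at most 1/(2J) costs a factor of at most √2.

Start from $K^{(0)}$. For j ≥ 1, obtain $K^{(j)}$ by running IMPROVE on $K^{(j-1)}$ with $p=p_j$ and κ = 85α. Since $60\sqrt2<85$, Lemma 1.5 and induction give $\rho_{p_j}(K^{(j)})\le60\alpha$. For every p ∈ [2, ∞], some j satisfies $|1/p-1/p_j|\le1/(2J)$, and then $\rho_p(K^{(j)})\le85\alpha$.

Running this with $\mathcal Z=Z$ handles p ≥ 2. For p ≤ 2, the run with $\mathcal Z=Z^\perp$ supplies $K'\in\mathcal P(Z^\perp)$ with $\rho_q(K')\le85\alpha$. By Fact 3.1, $K=I-K'^\top$ lies in $\mathcal P(Z)$. Moreover,

$$\rho_p(K)\le1+\rho_q(K')\le86\alpha=172(1+\ln n).$$

Fact 3.2 turns these projections into routings.

Here $\Gamma=O(\log^{10}n)$. A product with $K^{(j)}$ or its transpose uses one product with $K^{(j-1)}$ or its transpose, and Γ further solves. It therefore uses $O(J\Gamma)=O(\log^{11}n)$ solves in total. The construction has O(JΓ) rounds, each making $O(\log^2n)$ such products, for a total of $O(\log^{24}n)$ solves. Each solve has nearly-linear work and polylogarithmic depth (Theorem 3.4). Finally, take a union bound over the polylogarithmically many randomized calls. □

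**Rest of the paper.** Section 2 compares the result with earlier constructions. Section 3 collects the tools, and Section 4 contains the remaining proofs. Section 5 returns to cut improvement, and Section 6 lists what is left open.

## 2 Comparison with Previous Algorithms

### 2.1 Trees vs. electrical flows

The table lists results for general graphs.

| Source | Norms | Ratio | Construction time |
|---|---|---|---|
| [Räc08] | p = ∞ | O(log n) | $\tilde O(m^2)$ |
| [KLOS14] | p = ∞ | $n^{o(1)}$ | $m^{1+o(1)}$ |
| [GHRSS24], with Theorem 3.3 | p ∈ {1, ∞} | O(log n) | $\tilde O(m^{3/2})$ |
| [FKPS24], with Theorem 3.3 | p = 2 | O(log n) | $\tilde O(m)$ |
| [ER09, BV11] | all p | O(log n) | polynomial |
| [OV25] | monotone norms | best linear ratio + ε | $\tilde O(n^6m^3\log\frac n\varepsilon)$ |
| Theorem 1.1 | all p | O(log n) | $\tilde O(m)$ |

At the endpoints, related objects with larger ratios are known in nearly-linear time. They include tree flow sparsifiers of quality $O(\log^4n)$ for congestion [RST14, Pen16], and linear cost approximators for transshipment [Li20], with quality $O(\log^3n)$ in [Fox24]. For fixed p ∉ {1, 2, ∞}, we know of no earlier nearly-linear-time construction with any polylogarithmic multicommodity ratio on general graphs. Florescu et al. [FKPS24] obtain such ratios on expanders.

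### 2.2 Techniques

The closest algorithm is that of [GHRSS24]. From it we take the combination of multiplicative weights, localization of electrical flows, and ℓ₁ sketching. Its √m rounds come from the largest load that one electrical network can produce.

Several other ideas have precedents. Removing overloaded edges to reduce the number of rounds appears in [CKMST11]. Routing a residual demand by a cruder method is standard [She13, KLOS14]. Adil and Sachdeva [AS20] change p gradually when solving a single flow problem. Inequality (1) is a form of Schur's test, and related certificates are used to compute norms of nonnegative matrices [BV11, OV25]. The series in Sections 4.1 and 4.3 are finite versions of Rubio de Francia's iteration [RdF84].

## 3 Preliminaries

### 3.1 Definitions

**Vectors and matrices.** Inequalities between vectors or matrices are entrywise, as are powers and quotients of vectors. The symbol ⪯ denotes the semidefinite order. We use $|XY|\le|X||Y|$ and $\rho_p(X)=\rho_q(X^\top)$ freely.

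**Electrical networks.** For a positive diagonal matrix C of conductances, let $L=B^\top CB$ and

$$\Pi(C):=C^{1/2}BL^+B^\top C^{1/2}.$$

This is the orthogonal projection with kernel $\ker(B^\top C^{1/2})$.

**Tree routing.** Fix a rooted spanning tree. Let $R_{\rm tree}b$ send $b_v$ units from each vertex v to the root along the tree. It routes every demand. After nearly-linear preprocessing, products with $R_{\rm tree}$ and its transpose take O(m) work and O(log n) depth, using prefix sums on an Euler tour. The matrix $K_{\rm tree}:=WR_{\rm tree}B^\top W^{-1}$ belongs to $\mathcal P(Z)$.

### 3.2 Basic Facts

**Fact 3.1.** *Let $K,K'\in\mathcal P(\mathcal Z)$, and let M vanish on $\mathcal Z$. Then*

1. *$KK'=K$;*
2. *$K+(I-K)M\in\mathcal P(\mathcal Z)$;*
3. *$I-K^\top\in\mathcal P(\mathcal Z^\perp)$.*

*Proof.* The first claim holds because K vanishes on the range of I − K′. The matrix in the second claim vanishes on $\mathcal Z$. Its complement is (I − K)(I − M), whose range lies in $\mathcal Z$. For the third claim, $(I-K)^\top$ vanishes on $\mathcal Z^\perp$, and the range of $K^\top$ lies in $\mathcal Z^\perp$. □

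**Fact 3.2.** *If $K\in\mathcal P(Z)$, then $R=W^{-1}KWR_{\rm tree}$ is a linear routing that is $\rho_p(K)$-competitive in ℓ_p.*

*Proof.* Since $B^\top W^{-1}(I-K)=0$, we have $B^\top Rb=b$ for every demand b. If $f_i$ routes $b_i$, then $W(f_i-R_{\rm tree}b_i)\in Z$, and so $WRb_i=KWf_i$. Hence

$$\sum_i|WRb_i|\le|K|\sum_i|Wf_i|.$$

Choose the $f_i$ optimally and take ℓ_p norms. □

The next result is the localization bound. Schild, Rao and Srivastava [SRS18] proved it with $O(\log^2n)$. The logarithmic form is due to Gurel-Gurevich, Nachmias and Sachdeva [GNS26]. Appendix A includes the heat-kernel proof for completeness.

**Theorem 3.3 (Localization).** *For all positive conductances, $\rho_2(\Pi(C))\le2\ln n$.*

We use the solver of Peng and Spielman, followed by a fixed number of Richardson steps, so that it is a linear operator.

**Theorem 3.4 ([PS14]).** *Suppose the conductances lie between $n^{-O(1)}$ and $n^{O(1)}$, and let $n^{-O(1)}\le\eta<1$. With high probability, one can construct a symmetric linear operator X with $(1-\eta)L^+\preceq X\preceq(1+\eta)L^+$. Both the construction and a product with X take $\tilde O(m)$ work and polylogarithmic depth.*

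A *Laplacian solve* means one product with such an X. The following lemma accounts for its error.

**Lemma 3.5.** *Let $\mathcal Z\in\{Z,Z^\perp\}$. Let S be diagonal with entries between $n^{-O(1)}$ and $n^{O(1)}$, and let $n^{-O(1)}\le\delta\le1$. There are $K_S\in\mathcal P(\mathcal Z)$ and a matrix $\tilde K_S$ vanishing on $\mathcal Z$ such that*

$$\rho_2(SK_SS^{-1})\le\alpha-1,\qquad \rho_2\big(S(\tilde K_S-K_S)S^{-1}\big)\le\delta.$$

*With high probability, $\tilde K_S$ can be constructed in $\tilde O(m)$ work and polylogarithmic depth. A product with it or its transpose costs one solve and O(m) further work.*

*Proof.* Let P be the orthogonal projection with kernel $S\mathcal Z$, and put $K_S=S^{-1}PS\in\mathcal P(\mathcal Z)$. If $\mathcal Z=Z$, then $P=\Pi(W^{-2}S^{-2})$. If $\mathcal Z=Z^\perp$, then $S\mathcal Z=(S^{-1}Z)^\perp$, and so $P=I-\Pi(W^{-2}S^2)$. In both cases, Theorem 3.3 gives $\rho_2(P)\le1+2\ln n=\alpha-1$.

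Replacing $L^+$ by X gives a symmetric matrix $\tilde P$ with $\|\tilde P-P\|_{2\to2}\le\eta$. Therefore $\rho_2(\tilde P-P)\le\|\tilde P-P\|_F\le\eta\sqrt m$.

Let $K_\star=K_{\rm tree}$ if $\mathcal Z=Z$, and let $K_\star=I-K_{\rm tree}^\top$ otherwise. Then $K_\star\in\mathcal P(\mathcal Z)$, and its entries have magnitude at most U. Define

$$\tilde K_S=S^{-1}\tilde PSK_\star.$$

This matrix vanishes on $\mathcal Z$. Since $K_S=K_SK_\star$,

$$S(\tilde K_S-K_S)S^{-1}=(\tilde P-P)\,SK_\star S^{-1}.$$

As $\rho_2(SK_\star S^{-1})\le n^{O(1)}$, an inverse-polynomial η suffices. □

Our matrices are implicit, so we cannot read their entries. Cauchy sketches let us multiply by their absolute values approximately.

**Fact 3.6 ([Ind06]).** *Let X be a matrix with polynomially many rows, and let v ≥ 0. Using O(log n) products with X, one can compute a vector $\mathrm{est}(|X|v)$ that, with high probability, satisfies*

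$$|X|v\ \le\ \mathrm{est}(|X|v)\ \le\ 2|X|v.$$

*Proof.* Let ξ have independent standard Cauchy entries. Coordinate e of $X\operatorname{diag}(v)\xi$ is distributed as $(|X|v)_e$ times a standard Cauchy variable. The magnitude of such a variable is below $1/\sqrt2$ with probability less than 0.4, and above √2 with the same probability. Return √2 times the coordinatewise median of the magnitudes of O(log n) independent samples. A Chernoff bound and a union bound finish the proof. □

Each estimate uses fresh randomness. Below, we assume that all estimates and solver constructions succeed.

## 4 Proofs

Sections 4.1–4.3 define ROUND and prove Lemma 1.4. Its parameters are

$$\ell=\lceil\log_2(2m)\rceil,\qquad \sigma=8\kappa\ell,\qquad \tau=2\sigma\alpha,\qquad \Lambda=3\sigma\tau,\qquad \Gamma=\lceil32\Lambda^2\rceil .$$

In particular, $\Gamma=O(\kappa^4\log^6n)$.

### 4.1 Choosing the Resistances

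We first enlarge ν to a measure adapted to $K_0$. Set $v_0=\nu+\frac1m\mathbf 1$, and define

$$v_{i+1}=\left(\frac{\mathrm{est}(|K_0|v_i^{1/p})}{8\kappa}\right)^{p}+\left(\frac{\mathrm{est}(|K_0|^\top v_i^{1/q})}{8\kappa}\right)^{q},\qquad \mu=\sum_{i=0}^{\ell-1}v_i .$$

Write $|\mu|=\sum_e\mu_e$.

**Lemma 4.1.** *We have $\mu\ge\nu+\frac1m\mathbf 1$ and $|\mu|\le4$. Moreover,*

$$|K_0|\,\mu^{1/p}\le\sigma\mu^{1/p},\qquad |K_0|^\top\mu^{1/q}\le\sigma\mu^{1/q}.$$

*Proof.* Since $\rho_p(K_0)=\rho_q(K_0^\top)\le\kappa$,

$$\|v_{i+1}\|_1\le(4^{-p}+4^{-q})\|v_i\|_1\le\tfrac12\|v_i\|_1.$$

As $\|v_0\|_1=2$, this gives $|\mu|\le4$ and $\|v_\ell\|_1\le1/m$. In particular $v_\ell\le v_0$, so $v_i\le\mu$ for all 0 ≤ i ≤ ℓ. By subadditivity of $t\mapsto t^{1/p}$,

$$|K_0|\mu^{1/p}\le\sum_{i<\ell}|K_0|v_i^{1/p}\le8\kappa\sum_{i<\ell}v_{i+1}^{1/p}\le8\kappa\ell\,\mu^{1/p}.$$

The same calculation applies to $|K_0|^\top$ with exponent 1/q. □

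We now work in $L_2(\mu)$, with inner product $\langle f,g\rangle_\mu=\sum_e\mu_ef_eg_e$. Write $\|\cdot\|_\mu$ for both its norm and the associated operator norm. The adjoint of N is $N^*=\operatorname{diag}(\mu)^{-1}N^\top\operatorname{diag}(\mu)$. For a matrix X, define

$$[X]:=\operatorname{diag}(\mu^{-1/p})\,|X|\,\operatorname{diag}(\mu^{1/p}),\qquad\text{and put}\qquad S:=\operatorname{diag}(\mu^{1/2-1/p}).$$

Then $[X+Y]\le[X]+[Y]$ and $[XY]\le[X][Y]$. Also,

$$\|[X]\|_\mu=\rho_2(SXS^{-1}).\tag{2}$$

Let $N_0=[K_0]$. Its adjoint is $\operatorname{diag}(\mu^{-1/q})|K_0|^\top\operatorname{diag}(\mu^{1/q})$, so Lemma 4.1 gives

$$N_0\mathbf 1\le\sigma\mathbf 1,\qquad N_0^*\mathbf 1\le\sigma\mathbf 1,\qquad \|N_0\|_\mu\le\sigma.\tag{3}$$

For the last bound, Cauchy–Schwarz gives $(N_0f)^2\le\sigma N_0(f^2)$. Summing against μ gives $\|N_0f\|_\mu^2\le\sigma\langle N_0^*\mathbf 1,f^2\rangle_\mu\le\sigma^2\|f\|_\mu^2$.

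The entries of S lie in $[m^{-1/2},2]$. Apply Lemma 3.5 with this S and δ = 1/σ. This fixes the electrical network for the round. With $A=[\tilde K_S]$, identity (2) gives

$$\|A\|_\mu\le\alpha,\qquad \big\|[K_S-\tilde K_S]\big\|_\mu\le1/\sigma.\tag{4}$$

### 4.2 Truncation and Repair

Let $a=A\mathbf 1$. Let D be the diagonal 0–1 matrix that keeps the edges with $\mathrm{est}(A\mathbf 1)_e\le\tau$. A kept edge has $a_e\le\tau$, and a discarded edge has $a_e>\tau/2$. Define

$$M=D\tilde K_S,\qquad K'=K_0+(I-K_0)M,\qquad N=[K'].$$

The matrix M satisfies item 1 of Lemma 1.4.

**Lemma 4.2.** *We have $N\mathbf 1\le\Lambda\mathbf 1$, $\ \|N\|_\mu\le\Lambda$, and $\langle\mathbf 1,N\mathbf 1\rangle_\mu\le(2\alpha+1)|\mu|$.*

*Proof.* The definition of K′ gives

$$N\le N_0+(I+N_0)DA.$$

We know that $DA\mathbf 1\le\tau\mathbf 1$ and $\|DA\|_\mu\le\alpha\le\tau$. By (3), the row sums and the norm of N are both at most $\sigma+(1+\sigma)\tau\le\Lambda$.

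For the average, use $K_0=K_0K_S$ to write

$$K'=D\tilde K_S+K_0(I-D)\tilde K_S+K_0(K_S-\tilde K_S).$$

Hence

$$N\le A+N_0(I-D)A+N_0[K_S-\tilde K_S].$$

We bound the contribution of each term to $\langle\mathbf 1,N\mathbf 1\rangle_\mu$.

The first contributes at most α|μ|, by (4). For the second, $N_0^*\mathbf 1\le\sigma\mathbf 1$ gives

$$\langle\mathbf 1,N_0(I-D)a\rangle_\mu\le\sigma\sum_{e\text{ discarded}}\mu_ea_e\le\frac{2\sigma}{\tau}\|a\|_\mu^2\le\frac{2\sigma\alpha^2}{\tau}|\mu|=\alpha|\mu|.$$

The third contributes at most $\sigma\cdot\sigma^{-1}|\mu|=|\mu|$, by (3) and (4). □

### 4.3 Computing the Certificate

The column sums $N^*\mathbf 1$ may still be large. We replace $\mathbf 1$ by a vector that is close to it in $L_2(\mu)$, and that neither N nor $N^*$ can increase by much at any coordinate. Set $g_0=\mathbf 1$, and define

$$g_{i+1}=\frac{\mathrm{est}(Ng_i)+\mathrm{est}(N^*g_i)}{8\Lambda^2},\qquad g=\sum_{i=0}^{\ell-1}g_i.$$

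**Lemma 4.3.** *We have $g\ge\mathbf 1$, $\ \|g-\mathbf 1\|_\mu\le\|\mathbf 1\|_\mu/\Lambda$, and $(N+N^*)g\le8\Lambda^2g$.*

*Proof.* All the $g_i$ are nonnegative. Lemma 4.2 gives $\|g_{i+1}\|_\mu\le\|g_i\|_\mu/(2\Lambda)$, and summing the geometric series proves the second claim.

Since $\mu_e\ge1/m$ and $\|\mathbf 1\|_\mu\le2$, every entry of $g_\ell$ is at most $2\sqrt m\,2^{-\ell}\le1$. Thus $g_\ell\le g_0$, and

$$(N+N^*)g\le8\Lambda^2\sum_{i=1}^{\ell}g_i\le8\Lambda^2g.\qquad\square$$

Put $\theta=1/(p-1)$ and $h=g^\theta$. Because p ≥ 2, we have 0 < θ ≤ 1, and so $\mathbf 1\le h\le g$. ROUND returns M together with

$$\gamma=\frac{\mathrm{est}(Nh)}{h}+\frac{\mathrm{est}(N^*g)}{g}.$$

*Proof of Lemma 1.4.* It remains to check items 2 and 3 and the cost.

*The vector γ certifies K′.* Given x, y ≥ 0, put $\hat x=x/\mu^{1/q}$ and $\hat y=y/\mu^{1/p}$. Then

$$x^\top|K'|y=\sum_{e,f}\mu_eN_{ef}\,\hat x_e\hat y_f.$$

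Young's inequality gives $uv\le u^qt/q+v^pt^{1-p}/p$ for u, v ≥ 0 and t > 0. Take $t=h_f/h_e$ and use $h^{p-1}=g$ to obtain

$$\hat x_e\hat y_f\le\frac{\hat x_e^q}{q}\cdot\frac{h_f}{h_e}+\frac{\hat y_f^p}{p}\cdot\frac{g_e}{g_f}.$$

Multiplying by $\mu_eN_{ef}$ and summing,

$$x^\top|K'|y\le\sum_e\frac{x_e^q}{q}\,\frac{(Nh)_e}{h_e}+\sum_f\frac{y_f^p}{p}\,\frac{(N^*g)_f}{g_f}.$$

This implies (1).

*The largest entry.* Apply Hölder's inequality in each row, followed by Lemmas 4.2 and 4.3:

$$Nh=N(g^\theta)\le(N\mathbf 1)^{1-\theta}(Ng)^\theta\le\Lambda^{1-\theta}(8\Lambda^2)^\theta h\le8\Lambda^2h.$$

Also $N^*g\le8\Lambda^2g$. Allowing a factor of two for the estimates gives $\|\gamma\|_\infty\le32\Lambda^2\le\Gamma$.

*The average.* The same two lemmas give

$$\langle\mathbf 1,Ng\rangle_\mu\le\langle\mathbf 1,N\mathbf 1\rangle_\mu+\Lambda\|\mathbf 1\|_\mu\|g-\mathbf 1\|_\mu\le(2\alpha+2)|\mu|.$$

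This bound also holds for $N^*$, which has the same norm and satisfies $\langle\mathbf 1,N^*\mathbf 1\rangle_\mu=\langle\mathbf 1,N\mathbf 1\rangle_\mu$. Since $\mathbf 1\le h\le g$, we have $\gamma\le2(Ng+N^*g)$. Using ν ≤ μ, |μ| ≤ 4 and α ≥ 4,

$$\nu^\top\gamma\le\langle\mathbf 1,\gamma\rangle_\mu\le4(2\alpha+2)|\mu|\le32\alpha+32\le40\alpha.$$

*The cost.* ROUND constructs one solver and computes O(ℓ) estimates. Each estimate concerns a positive diagonal rescaling of $K_0$, $\tilde K_S$, K′, or one of their transposes. A product with any of these needs at most one solve and one product with $K_0$ or $K_0^\top$. Fact 3.6 gives the stated bounds. □

### 4.4 Averaging and Initialization

*Proof of Lemma 1.5.* Fact 3.1 gives $K_1\in\mathcal P(\mathcal Z)$. The matrix $K_1$ is the average of the matrices $K_0+(I-K_0)M_t$. It is therefore certified by $\bar\gamma=\frac1\Gamma\sum_t\gamma_t$.

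We use the usual multiplicative-weights argument [AHK12]. Each round multiplies $\|\omega_t\|_1$ by at most $1+40\alpha/\Gamma$. Since $1+s\ge2^s$ on [0, 1], every edge satisfies

$$2^{\bar\gamma_e}\le\omega_{\Gamma+1}(e)\le\|\omega_{\Gamma+1}\|_1\le m\exp(40\alpha).$$

Hence $\rho_p(K_1)\le\|\bar\gamma\|_\infty\le41\alpha/\ln2\le60\alpha$. □

*Proof of Lemma 1.6.* Apply Lemma 3.5 with S = I and δ = 1/(1 + mU). With $K_\star$ as in its proof, set

$$K^{(0)}=K_\star+(I-K_\star)\tilde K_I\in\mathcal P(\mathcal Z).$$

Since $K_\star K_I=K_\star$, we have $K^{(0)}-K_I=(I-K_\star)(\tilde K_I-K_I)$. Thus $\rho_2(K^{(0)})\le\alpha-1+(1+mU)\delta=\alpha$. □

### 4.5 Many Commodities and the Lower Bound

*Proof of Corollary 1.2.* Let R be the routing for p from Theorem 1.1, and let X have columns $WRb_1,\dots,WRb_k$. The load vector of R is $|X|\mathbf 1$. Each $b_i$ has two nonzero entries, so a product with X takes $\tilde O(m+k)$ work: form the linear combination of the demands, then apply WR once. By Fact 3.6,

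$$\mathrm{OPT}_p\le\|\mathrm{est}(|X|\mathbf 1)\|_p\le344(1+\ln n)\,\mathrm{OPT}_p.\qquad\square$$

*Proof of Proposition 1.3.* Take a connected 4-regular graph of girth r = Ω(log n) [ES63]. Place one unit demand across each edge. Then $\mathrm{OPT}_p\le m^{1/p}$.

For any linear routing R, the matrix $K=RB^\top$ is a projection of rank n − 1, and so has trace n − 1. The flow for edge f is the column $K\mathbf 1_f$. The vector $\mathbf 1_f-K\mathbf 1_f$ is a circulation with value $1-K_{ff}$ on f. Decomposing it into cycles without cancellation shows that its ℓ₁ norm is at least $r(1-K_{ff})$.

Since m = 2n, the total load is at least

$$\sum_f\big(r(1-K_{ff})-1\big)=r(m-n+1)-m\ge m(r/2-1).$$

By Hölder's inequality, the ℓ_p cost is at least $m^{1/p}(r/2-1)$. □

## 5 Connection to Cut Improvement

Let G be unweighted, with degrees $d_v$. Write $\mathrm{vol}(S)=\sum_{v\in S}d_v$, and let

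$$\phi(S)=\frac{|E(S,\bar S)|}{\min\{\mathrm{vol}(S),\mathrm{vol}(\bar S)\}}.$$

An input cut with $0<\mathrm{vol}(T)\le\mathrm{vol}(\bar T)$ defines the demand

$$b_T=\operatorname{diag}(d)\left(\mathbf 1_T-\frac{\mathrm{vol}(T)}{\mathrm{vol}(\bar T)}\mathbf 1_{\bar T}\right).$$

The correlation used in [AL08] and in Section 2 of [MOV09] is $F(C,T)=b_T^\top\mathbf 1_C/\mathrm{vol}(C)$.

Both algorithms minimize $\|Bx\|_q$ subject to $b_T^\top x=1$. The flow algorithm takes q = 1, and the electrical one takes q = 2. Our routings solve every intermediate relaxation within O(log n), using an operator chosen before T is known.

**Theorem 5.1.** *Let 1 ≤ q ≤ 2, let R be the routing of Theorem 1.1 for the conjugate exponent p, and put ρ = 172(1 + ln n). Suppose its construction succeeded. Given T as above, one product with R, one product with $R^\top$, and a sweep produce a cut S such that*

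$$\phi(S)\le3\rho\left(\frac{\mathrm{vol}(T)}{\mathrm{vol}(C)}\right)^{1/p}\frac{\phi(C)^{1/q}}{F(C,T)}$$

*for every C with $0<\mathrm{vol}(C)\le\mathrm{vol}(\bar C)$ and F(C, T) > 0.*

*Proof.* Compute $f=Rb_T$. Choose y with $\|y\|_q=1$ and $y^\top f=\|f\|_p$, and put $x=R^\top y$. The projection defining R is $K=RB^\top$, so

$$\|Bx\|_q=\|K^\top y\|_q\le\rho,\qquad b_T^\top x=\|f\|_p.$$

Shift x so that zero is a degree-weighted median. This changes neither quantity. Put $s=(\sum_vd_v|x_v|^q)^{1/q}$.

We have $|b_T|\le d$ and $\|b_T\|_1=2\,\mathrm{vol}(T)$. Hölder's inequality therefore gives

$$\|f\|_p\le s\,(2\,\mathrm{vol}(T))^{1/p},\qquad \mathrm{vol}(C)F(C,T)=f^\top B\mathbf 1_C\le\|f\|_p\,|E(C,\bar C)|^{1/q}.\tag{5}$$

Let $z=\operatorname{sign}(x)|x|^q$. On each edge uv,

$$|z_u-z_v|\le q|x_u-x_v|\max(|x_u|,|x_v|)^{q-1}.$$

Another application of Hölder's inequality gives $\|Bz\|_1\le q\rho s^{q-1}$.

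Let S be the sweep cut of x with least conductance. For t > 0, each of the sets {z > t} and {z < −t} is empty or a side of a sweep cut, and has at most half the total volume. Integrating over t gives $\|Bz\|_1\ge\phi(S)s^q$. Hence $\phi(S)\le q\rho/s$. Substitute (5) and use $q\,2^{1/p}\le3$. □

Up to the factor O(log n), this interpolates between the guarantees of [AL08] and [MOV09]. It does not improve their conductance bounds. What it adds is that the operator is fixed in advance for every q, as it is in the electrical case.

## 6 Open Problems and Extensions

Our routings compose truncated electrical projections. They are not, in general, convex combinations of electrical routings, and we do not compute the single network shown to exist in [GHRS26]. Finding that network efficiently is the main question we leave open.

The polylogarithmic factors in the running time are far too large for practical use, and reducing them would be worthwhile. A deterministic nearly-linear version would need a replacement for Fact 3.6 as well as a deterministic solver. Finally, Proposition 1.3 concerns linear routings only. For finite p > 1, it does not rule out better oblivious routings that are not linear.

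## A Localization

We prove Theorem 3.3 by the heat-kernel argument of [GNS26]. Since $|\Pi(C)|$ is symmetric and nonnegative, it suffices to bound $z^\top|\Pi(C)|z$ for unit vectors z with positive entries.

Define a probability vector on V by $\pi_v=\frac12\sum_{e\ni v}z_e^2$. Put $Q=\operatorname{diag}(\pi)$ and

$$H_t=\exp(-tQ^{-1}L)\,Q^{-1}.$$

This is the heat kernel of a reversible irreducible Markov chain. It is symmetric and has positive entries for t > 0. It satisfies $H_t\pi=\mathbf 1$ and $H_{2t}=H_tQH_t$, and it converges exponentially to $\mathbf 1\mathbf 1^\top$.

For a demand b,

$$L\int_0^\infty H_tb\,dt=Q(H_0-\mathbf 1\mathbf 1^\top)b=b.$$

Let $b_e^\top$ be row e of B, and let $h_{t,v}$ be column v of $H_t$. It follows that

$$b_e^\top L^+b_f=2\int_0^\infty\sum_v\pi_v\,(b_e^\top h_{t,v})(b_f^\top h_{t,v})\,dt.$$

Writing $c_e$ for the conductance of e, the triangle inequality gives

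$$z^\top|\Pi(C)|z\le2\sum_v\pi_v\int_0^\infty\Big(\sum_ez_e\sqrt{c_e}\,|b_e^\top h_{t,v}|\Big)^2dt.\tag{6}$$

Fix v and write $h=h_{t,v}$. The logarithmic mean is at most the arithmetic mean, so

$$(r-s)^2\le\frac{r+s}2\,(r-s)(\ln r-\ln s)\qquad\text{for }r,s>0.$$

By Cauchy–Schwarz, the integrand in (6) is at most

$$\Big(\sum_{e=uu'}z_e^2\,\frac{h_u+h_{u'}}2\Big)\,h^\top L\ln h=(\pi^\top h)\,h^\top L\ln h=h^\top L\ln h.$$

The last expression equals $-\frac d{dt}\sum_u\pi_uh_u\ln h_u$. The sum being differentiated equals $\ln(1/\pi_v)$ at t = 0 and tends to zero as t → ∞. Hence the right side of (6) is at most

$$2\sum_v\pi_v\ln(1/\pi_v)\le2\ln n.\qquad\square$$
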